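# Kernel-independent lower bounds for randomized regularized policies in Bayesian optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent framework for Bayesian optimization with nonlinear parametric models explores by regularizing each fit toward a fresh random initialization. The penalty is the function-space norm induced by a kernel over the parameters. The user chooses this kernel, the initialization prior and the regularization schedule. We show that there are models on which every choice fails. For each $c>0$ and each large horizon $T$, we construct a realizable problem with $\operatorname{polylog}(T)$ parameters on which the regret is at least $T^{1-c}$ with probability tending to one, for every kernel, prior and non-decreasing schedule. The conclusion extends to regularization by the parameter-space kernel distance for the usual radial kernels. For a suitably chosen kernel, however, that distance gives $\widetilde O(\sqrt T)$ regret on the same problem. The framework's two regularizers can therefore yield square-root and nearly linear regret from identical inputs.

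## 1 Introduction

Training a model near a random initialization and querying its maximizer is an inexpensive way to explore, since it needs neither a posterior nor confidence widths. Oliveira (2026) analyzed this procedure for nonlinear parametric models. In that analysis, a kernel on the parameter space induces a reproducing kernel Hilbert space (RKHS) containing the model class, and the RKHS distance to the initialization is the regularizer. On a fixed finite domain, the regret is bounded by $\sqrt T$ times a power of $\log T$. The power grows linearly with a small-ball dimension $d_{\rm eff}$ of the prior.

This bound is exponential in $d_{\rm eff}$, but it leaves considerable freedom. The small-ball condition is measured in a geometry that the user chooses, and the experiments of Oliveira (2026) show that the kernel, prior and schedule all affect performance. One might hope that adapting them to the model gives regret $\operatorname{poly}(M)\sqrt T$ with $M$ parameters, at least when the model has $M$-dimensional linear features. An example with a poorly chosen prior or kernel does not settle this question.

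We give a model on which all choices fail. Its parameter lies in the unit ball, its inputs are nearly orthogonal unit vectors, and one further input has a known value slightly below the optimum. The policy incurs regret

$$
T\exp\!\big(-O(\sqrt{\log T\log\log T})\big)=T^{1-o(1)}
$$

even if it is tuned with knowledge of the model, the horizon and the distribution of the objective. Exact Thompson sampling has Bayesian regret $T^{1/2+o(1)}$ on the same problem.

The obstruction is that the penalty both causes exploration and biases the fit. The amount of data it generates is roughly proportional to its strength, and this is too little to remove the bias. The main difficulty is that the kernel may be arbitrarily ill-conditioned, so strongly penalized directions could drive exploration of weakly penalized ones. We show that this works only along a few inputs, which can be identified before the objective is drawn.

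Finally, we consider the computable parameter-space distance that Oliveira (2026) proposes as a replacement for the induced norm. Standard kernels inherit the lower bound, whereas a rank-one change of the kernel escapes it.

## 2 Problem setting and background

### 2.1 Adaptive data collection

Let $g:\mathcal X\times\Theta\to\mathbb R$ be a model, write $g_\theta=g(\cdot,\theta)$, and let the objective be $f=g_{\theta_\star}$. In round $t$, the learner queries $x_t$ and observes $y_t=f(x_t)+\xi_t$. The noise $\xi_t$ is standard Gaussian and independent of $\theta_\star$, the initializations and everything up to the choice of $x_t$. The cumulative regret is

$$
R_T=\sum_{t\le T}\big(\max_x f(x)-f(x_t)\big).
$$

We write $P_E$ for the orthogonal projection onto a subspace $E$. Unmarked norms are Euclidean or operator norms.

### 2.2 Regularizers

Call a positive-semidefinite kernel $k_\Theta$ on $\Theta$ *admissible* if its RKHS $\mathcal H_\Theta$ contains $g(x,\cdot)$ for every $x$. It induces the kernel $k_{\mathcal G}(x,x')=\langle g(x,\cdot),g(x',\cdot)\rangle_{\mathcal H_\Theta}$, whose RKHS $\mathcal H_{\mathcal G}$ contains every $g_\theta$ (Oliveira, 2026, Sec. 3). There are two associated distances:

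$$
\rho(\theta,\theta')=\|g_\theta-g_{\theta'}\|_{\mathcal H_{\mathcal G}},
\qquad
d_\Theta(\theta,\theta')=\|k_\Theta(\cdot,\theta)-k_\Theta(\cdot,\theta')\|_{\mathcal H_\Theta}.
$$

### 2.3 Randomized policies

Fix a prior $\Pi_0$ on $\Theta$ and a positive non-decreasing schedule $(\lambda_t)$. The *$\rho$-policy* draws an independent initialization $u_t\sim\Pi_0$ and selects

$$
\theta_t\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\lambda_t\rho(\theta,u_t)^2+\sum_{s<t}\big(g(x_s,\theta)-y_s\big)^2\Big\},
\qquad
x_t\in\operatorname*{argmax}_{x\in\mathcal X}g(x,\theta_t).
\tag{1}
$$

The *$d_\Theta$-policy* replaces $\rho$ by $d_\Theta$. Up to a shift of the time index, these are the policies of Oliveira (2026, Secs. 4 and 5) with the squared loss. Ties may be broken arbitrarily.

## 3 RKHS view of a norm-constrained model

**Scales.** Given integers $S\ge8$ and $T$, set

$$
\tau=T^{1/S},\qquad \epsilon=\tau^{-5},\qquad A=\lceil\log^2T\rceil,\qquad M=A^{2S+2}.
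$$

We assume throughout that

$$
M^6\le\tau. \tag{2}
$$

For large $T$, this holds for any fixed $S$, and also for $S=\lfloor\frac16\sqrt{\log T/\log\log T}\rfloor$. All statements about the construction assume that $T$ exceeds an absolute constant. All $o(1)$ terms are uniform over $S$ satisfying (2).

**The domain.** We use nearly orthogonal vectors that do not cluster near affine subspaces. Proofs are collected in Appendix B.

**Lemma 3.1.** *Let $\alpha=4\sqrt{(\log T)/M}$ and $r=\lceil2\log_2T\rceil$. There is a set $\mathcal C$ of $T^3$ unit vectors in $\mathbb R^M$ such that:*

1. *$|\langle x,x'\rangle|\le\alpha$ for distinct $x,x'\in\mathcal C$;*
2. *every affine subspace of codimension at least $r$ is within distance $1/M$ of at most $2T$ points of $\mathcal C$.*

**The model.** Let $\mathcal X=\mathcal C\cup\{0\}$ and $\Theta=\{\theta\in\mathbb R^M:\|\theta\|\le1\}$, and define

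$$
g(x,\theta)=\langle x,\theta\rangle\quad(x\in\mathcal C),
\qquad g(0,\theta)=1-\epsilon. \tag{3}
$$

We draw $\theta_\star$ uniformly from $\mathcal C$. The unique optimum is $x=\theta_\star$, and every other query has regret at least $\epsilon$. A point of $\mathcal C$ is selected only if its fitted value is at least $1-\epsilon$, so

$$
x_t\in\mathcal C\quad\Longrightarrow\quad\|\theta_t-x_t\|\le\sqrt{2\epsilon}. \tag{4}
$$

**The induced penalty.** The difference $g_\theta-g_{\theta'}$ is linear in $\theta-\theta'$. Hence every admissible kernel gives

$$
\rho(\theta,\theta')^2=(\theta-\theta')^\top Q(\theta-\theta')
\tag{5}
$$

for some matrix $Q\succeq0$. We assume nothing further about $Q$.

The $\rho$-policy depends on parameters only through the functions they represent. Our lower bound for it thus applies to every parameterization of this class. An example is the smooth, unconstrained parameterization $\theta(w)=2w/(1+\|w\|^2)$, $w\in\mathbb R^M$.

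**Strongly penalized directions.** A leading eigenspace of $Q$ may be aligned with some inputs. The next lemma absorbs these inputs into a slightly larger subspace that is nearly orthogonal to all the others.

**Lemma 3.2.** *For every subspace $E$ of dimension $1\le k\le A^{S-1}$, there is a subspace $F$ such that*

$$
\dim F\le Ak/2,\qquad \|P_{F^\perp}P_E\|\le T^{-3},\qquad
\|P_Fx\|\le\tfrac1{50}\quad\text{for all }x\in\mathcal C\setminus F.
$$

## 4 On the cumulative regret under arbitrary tuning

### 4.1 Stationary fits

Our argument uses only first-order optimality, so we state it for a wider family of policies.

**Assumption 1 (Policy).** The matrix $Q\succeq0$ is deterministic. The sequence $u_1,\dots,u_T\in\Theta$ is independent of $\theta_\star$. The weights $\lambda_t>0$ may depend on the data and initializations, and satisfy $\lambda_s\le\tau\lambda_t$ whenever $s\le t$. Each query maximizes $g(\cdot,\theta_t)$, where $\theta_t\in\Theta$ satisfies, for some $\nu_t\ge0$,

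$$
\lambda_tQ(\theta_t-u_t)+\nu_t\theta_t+\sum_{s<t}x_s\big(\langle x_s,\theta_t-\theta_\star\rangle-\xi_s\big)=0. \tag{6}
$$

By (5), every $\rho$-policy satisfies Assumption 1, with $\nu_t$ the multiplier of the ball constraint. Queries at $0$ contribute nothing to the sum.

### 4.2 Exploration bounds

Fix an orthonormal eigenbasis of $Q$, ordered by decreasing eigenvalue. For $0\le j\le S$, let $E_j$ be the span of the first $A^j$ vectors, and let $\kappa_j$ be the $A^j$-th eigenvalue. Then $Q\succeq\kappa_jI$ on $E_j$ and $Q\preceq\kappa_jI$ on $E_j^\perp$. For $j<S$, let $F_j$ be the subspace that Lemma 3.2 assigns to $E_j$.

Call round $s$ *$j$-light* if $x_s\in\mathcal C\setminus(F_j\cup\{\theta_\star\})$, and let $n_{j,t}$ count the $j$-light rounds before $t$.

We next define affine subspaces near which the fit will be confined. Put $\eta=1/(5M)$. For $u\in\Theta$, the family $\mathcal A(u)$ contains the subspaces $F_j+E_{j+1}$ for $j<S$. Whenever $\kappa_{j+1}>0$, it also contains

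$$
L_{j,\zeta}(u)=\big\{z:\ P_{E_{j+1}}\big((Q+\zeta I)z-Qu\big)\in P_{E_{j+1}}F_j\big\},
\qquad \zeta=i\eta\kappa_{j+1},\quad i=1,\dots,25M^2.
$$

Let $\mathcal E$ be the event that both of the following hold:

- **(E1)** $\theta_\star$ is at distance greater than $1/M$ from every member of $\bigcup_{t\le T}\mathcal A(u_t)$.
- **(E2)** For all $j<S$ and $t\le T$, we have $|\xi_t|\le M$ and $\big\|\sum_{s<t,\ s\ j\text{-light}}\xi_sx_s\big\|\le M\sqrt{n_{j,t}}$.

In particular, (E1) implies $\theta_\star\notin F_j$. We will show that $\mathbb P[\mathcal E]=1-o(1)$.

**Lemma 4.1.** *Under Assumption 1, on $\mathcal E$, for all $j<S$ and $t\le T$,*

$$
n_{j,t}\le15M\max\{M^4,\ 6\tau\lambda_t\kappa_j\}.
$$

This bound does not involve the eigenvalues above $\kappa_j$. However large they are, they cannot sustain exploration outside $F_j$.

### 4.3 Regret lower bound

A run of negative noise at the optimum acts like an additional isotropic penalty in (6). Combining this observation with Lemma 4.1 at a suitable index $j$ shows that visits to the optimum stop.

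**Lemma 4.2.** *Under Assumption 1, the following holds on $\mathcal E$. If the optimum has been queried at most $\tau^7$ times before round $t\le T$, and the noise in those queries sums to at most $-2\tau^3$, then $x_t\ne\theta_\star$.*

**Theorem 4.3 (Lower bound for every tuning).** *Consider model (3) with $\theta_\star$ uniform on $\mathcal C$. Under Assumption 1, with probability $1-o(1)$, the optimum is queried at most $T^{7/S}$ times and*

$$
R_T\ge\tfrac12\,T^{1-5/S}.
$$

*The $o(1)$ term does not depend on the policy. In particular, the conclusion holds for the $\rho$-policy with every admissible kernel, every prior and every non-decreasing schedule.*

For fixed $S$, the dimension is $M=O(\log^{4S+4}T)$. The growing choice of $S$ following (2) gives $M=T^{o(1)}$ and $R_T\ge T\exp(-O(\sqrt{\log T\log\log T}))$. Since $R_T\le2T$ always, the resulting exponent $1$ is best possible.

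**Corollary 4.4.** *For every $c\in(0,1)$ there is $c'>0$ with the following property. Suppose that, for every model (3) and horizon, the $\rho$-policy can be tuned so that $R_T\le C(M)T^{1-c}$ with probability at least $1/2$ for each $\theta_\star$. Then $C(M)\ge\exp(M^{c'})$ for infinitely many $M$.*

*Remark.* The model has a finite domain, a realizable objective and a unique optimum. With $k_\Theta=1+\langle\theta,\theta'\rangle$, the uniform prior on $\Theta$ satisfies the prior assumption of Oliveira (2026) with $d_{\rm eff}=M$. The regret theorem of that paper therefore applies as the horizon grows with the model fixed. Corollary 4.4 shows that its dependence on dimension cannot be made polynomial, or even quasi-polynomial, by any tuning. This remains true if $\sqrt T$ is relaxed to $T^{0.99}$.

## 5 Practical regularizers

**Standard kernels.** Suppose that $d_\Theta(\theta,u)^2=\varphi(\|\theta-u\|^2)$, where $\varphi'$ is continuous and positive on $[0,4]$. This covers the linear, squared-exponential and rational quadratic kernels, and Matérn kernels of smoothness greater than one.

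**Corollary 5.1.** *If $\max\varphi'/\min\varphi'\le\tau$, then Theorem 4.3 holds for the $d_\Theta$-policy with every prior and every non-decreasing schedule. It also holds if training returns any local minimizer.*

Indeed, a local minimizer satisfies (6) with $Q=I$ and effective weight $\lambda_t\varphi'(\|\theta_t-u_t\|^2)$, and these weights satisfy Assumption 1. For fixed hyperparameters, the condition on $\varphi'$ holds once $T$ is large.

**A kernel that avoids the lower bound.** Unlike $\rho$, the distance $d_\Theta$ can depend on nonlinear functionals of $g_\theta$, such as its maximum. This lets the $d_\Theta$-policy implement reward-biased estimation (Kumar and Becker, 1982; Hung et al., 2021).

Consider any continuous model on compact metric spaces, with a continuous admissible kernel satisfying $k_{\mathcal G}(x,x)\le1$ and $d_\Theta\le D$. Let $\gamma_T$ be the largest value of $\log\det(I+[k_{\mathcal G}(x_s,x_t)]_{s,t\le T})$ over query sequences. Define

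$$
v(\theta)=\max_xg(x,\theta),\qquad
\psi(\theta)=\sqrt{\textstyle\max_\Theta v-v(\theta)},\qquad
k^+_\Theta(\theta,\theta')=k_\Theta(\theta,\theta')+\sqrt T\,\psi(\theta)\psi(\theta').
$$

The kernel $k_\Theta^+$ is admissible because its RKHS contains $\mathcal H_\Theta$.

**Proposition 5.2.** *Run the $d_\Theta$-policy with kernel $k^+_\Theta$, weights $\lambda_t=1$, and any prior supported on the maximizers of $v$. For every $\theta_\star\in\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_T\le\sqrt T\,\big(2D^2+3\gamma_T+4\log(1/\delta)\big).
$$

For model (3), take $k_\Theta=1+\langle\theta,\theta'\rangle$. Then $D=2$, $\gamma_T\le(M+1)\log(1+T)$, and every point of $\mathcal C$ maximizes $v$. Setting $\delta=1/T$ and using Theorem 4.3 gives the following.

**Corollary 5.3 (Separation).** *On model (3), use the kernel $k^+_\Theta$, the uniform prior on $\mathcal C$ and $\lambda_t=1$. With probability $1-o(1)$, the $d_\Theta$-policy has regret $O(M\sqrt T\log T)$, whereas the $\rho$-policy has regret at least $\frac12T^{1-5/S}$.*

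## 6 Related work

The closest work is Oliveira (2026), from which we take the induced RKHS and both policies. Regularization toward random draws also underlies randomized prior functions (Osband et al., 2018) and anchored ensembles (Pearce et al., 2020). For exact Thompson sampling, the linear-model bound of Russo and Van Roy (2014) gives Bayesian regret $O(M\sqrt T\log T)$ on our example.

Earlier negative results for randomized exploration typically fix the prior or the geometry. Liu and Li (2016) and Zhang (2022) exploit small prior mass on the true model. Zhang's example uses an uninformative arm of known value, a device that we also use. Hamidi and Bayati (2020) show that linear Thompson sampling with an incorrect prior or noise distribution can have linear regret for exponentially long. Janz et al. (2026) prove a linear lower bound for every initialization law, but for an isotropically regularized ensemble with at most half as many members as dimensions. We know of no earlier nearly linear lower bound that allows fresh initializations and holds for all kernels, priors and non-decreasing schedules.

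The permanent effect of an unlucky noise sequence is familiar from analyses of greedy algorithms (see Slivkins et al., 2025). Our proof also uses a trace version of the elliptical potential argument (Carpentier et al., 2020) and an identity for online ridge regression (Zhdanov and Kalnishkan, 2013).

Neither the exploration principle nor the rate in Proposition 5.2 is new. Hung et al. (2021) obtain this rate for reward-biased estimation in linear bandits, and related value biases appear in Zhang (2022) and Liu et al. (2023). Our observation is that a parameter-space kernel can encode this bias, which yields the separation.

## 7 Discussion and limitations

The confidence bounds supplied by the induced RKHS hold for very general model classes. Our results show that regularizing toward random members of the class in the same norm does not always turn those bounds into efficient exploration. A general guarantee with polynomial dependence on dimension requires a change to the policy, and Proposition 5.2 gives one such change.

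The hard model depends on the horizon, and we have not optimized the constants or logarithmic powers. We treat the squared loss. The lower bound does not cover perturbed observations, data-dependent kernels or initializations, or schedules that fall by more than a factor $T^{1/S}$. It remains open whether some model forces regret $T/\operatorname{polylog}(T)$ under every tuning while keeping the dimension polylogarithmic.

## A Auxiliary results

**Lemma A.1** (Abbasi-Yadkori, 2012, Cor. 3.6; Srinivas et al., 2010). *Let $\phi_1,\dots,\phi_T$ be predictable vectors of norm at most one in a separable Hilbert space, with Gram matrix $K$. Put $V_t=I+\sum_{s<t}\phi_s\otimes\phi_s$. Then $\sum_{t\le T}\|\phi_t\|^2_{V_t^{-1}}\le2\log\det(I+K)$. Moreover, with probability at least $1-\delta$, for all $t\le T$,*

$$
\Big\|\sum_{s<t}\xi_s\phi_s\Big\|_{V_t^{-1}}^2\le\log\det(I+K)+2\log(1/\delta).
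$$

**Lemma A.2.** *Let $\mu\ge1$, and let $a_i,b_i\in\mathbb R^M$ satisfy $\|a_i\|\le1$ and $\|b_i\|\le\beta$. Put*

$$
W_i=\mu I+\sum_{l<i}a_la_l^\top,\qquad B_i=W_i^{-1}\sum_{l<i}a_lb_l^\top.
$$

*Then $\sum_{i\le n}\|W_i^{-1}a_i\|\le\sqrt{2nM/\mu}$ and $\sum_{i\le n}\|B_i^\top a_i\|\le(1+\sqrt2)\beta n$.*

*Proof.* Let $h_i=a_i^\top W_i^{-1}a_i\le1$. The Sherman–Morrison formula gives

$$
\operatorname{tr}W_i^{-1}-\operatorname{tr}W_{i+1}^{-1}=\frac{\|W_i^{-1}a_i\|^2}{1+h_i}.
$$

Hence $\sum_i\|W_i^{-1}a_i\|^2\le2M/\mu$, and Cauchy–Schwarz gives the first claim.

The matrix $B_i$ minimizes $\mu\|B\|_{\rm F}^2+\sum_{l<i}\|b_l-B^\top a_l\|^2$. If $J_i$ is the minimum, this objective equals $J_i+\|W_i^{1/2}(B-B_i)\|_{\rm F}^2$. Adding the next term and minimizing column by column gives

$$
J_{i+1}-J_i=\frac{\|b_i-B_i^\top a_i\|^2}{1+h_i}.
$$

We have $J_1=0$, and comparison with $B=0$ gives $J_{n+1}\le n\beta^2$. Thus $\sum_i\|b_i-B_i^\top a_i\|\le\sqrt2\beta n$. The triangle inequality gives the second claim. ∎

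## B Proofs of main results

### B.1 Proof of Lemma 3.1

Draw $T^3$ independent uniform unit vectors. The spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$
\mathbb P[|\langle x,x'\rangle|>\alpha]\le2e^{-M\alpha^2/2}=2T^{-8}.
$$

The first property therefore fails with probability at most $T^{-2}$.

For the second property, it suffices to consider subspaces $\{z:Uz=c\}$, where $U$ has $r$ orthonormal rows and $\|c\|\le2$. The distance from $x$ to this subspace is $\|Ux-c\|$. For uniform $x$, the density of $Ux$ on the unit ball is

$$
\frac{\Gamma(M/2)}{\pi^{r/2}\Gamma((M-r)/2)}(1-\|z\|^2)^{(M-r-2)/2}\le\Big(\frac M{2\pi}\Big)^{r/2}.
$$

It follows that

$$
\mathbb P[\|Ux-c\|\le2/M]\le(4/M)^r\big(M/(2\pi)\big)^{r/2}\le2^{-r}\le T^{-2}.
$$

By Chernoff's bound, more than $2T$ of the vectors satisfy $\|Ux-c\|\le2/M$ with probability at most $e^{-T/3}$.

The set of pairs $(U,c)$ contains a $1/(2M)$-net, in the Euclidean norm of the entries, of size $\exp(O(rM\log M))$. This is $e^{o(T)}$, since (2) gives $M\le T^{1/48}$. A union bound handles all pairs in the net. If $\|Ux-c\|\le1/M$, then the nearest net pair satisfies $\|U'x-c'\|\le2/M$. Both properties thus hold with positive probability. ∎

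### B.2 Proof of Lemma 3.2

Let the columns of $U\in\mathbb R^{M\times k}$ be an orthonormal basis of $E$. We grow a set $\mathcal B\subset\mathcal C$, starting from the empty set. At each step, write

$$
R=P_{(\operatorname{span}\mathcal B)^\perp},\qquad G=T^{-6}I+U^\top RU.
$$

If some $x\in\mathcal C$ satisfies

$$
x^\top RUG^{-1}U^\top Rx>10^{-4}, \tag{7}
$$

add it to $\mathcal B$. This replaces $R$ by $R-ww^\top$, where $w=Rx/\|Rx\|$. Since $\|Rx\|\le1$, it multiplies $\det G$ by

$$
1-w^\top UG^{-1}U^\top w\le1-10^{-4}.
$$

Throughout the procedure, $T^{-6k}\le\det G\le2^k$. It therefore stops with $|\mathcal B|\le7\cdot10^4k\log T$.

At termination, let $E'$ be the span of the left singular vectors of $RU$ with singular value at least $T^{-3}$. This space is orthogonal to $\mathcal B$. Set $F=\operatorname{span}\mathcal B\oplus E'$. For large $T$ we have $\dim F\le|\mathcal B|+k\le Ak/2$, and

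$$
\|P_{F^\perp}P_E\|=\|(I-P_{E'})RU\|\le T^{-3}.
$$

Now take $x\in\mathcal C\setminus F$. The singular value decomposition of $RU$ shows that $RUG^{-1}U^\top R\succeq\frac12P_{E'}$. Since (7) fails, $\|P_{E'}x\|^2\le2\cdot10^{-4}$.

Also, $|\mathcal B|\alpha\le A^S\alpha=4\sqrt{\log T}/A\le1/2$. The Gram matrix of $\mathcal B$ is therefore at least $I/2$, and

$$
\|P_{\operatorname{span}\mathcal B}\,x\|^2\le2|\mathcal B|\alpha^2\le\alpha.
$$

Hence $\|P_Fx\|^2\le2\cdot10^{-4}+\alpha\le1/2500$. ∎

### B.3 Proof of Lemma 4.1

Fix $j$ and $t$, and put $\mu=\max\{M^4,6\tau\lambda_t\kappa_j\}$. Suppose that $n_{j,t}>15M\mu$. Consider the first $n=\lceil14M\mu\rceil\le15M\mu$ rounds that are $j$-light, and relabel their quantities by $i=1,\dots,n$.

Let $P$ project onto $(F_j+\mathbb R\theta_\star)^\perp$, and define

$$
a_i=Px_i,\qquad b_i=x_i-a_i,\qquad v_i=P\theta_i.
$$

Both $x_i$ and $\theta_\star$ lie in $\mathcal C\setminus F_j$. Let $w$ be the unit vector along $P_{F_j^\perp}\theta_\star$. Lemmas 3.1 and 3.2 give

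$$
|\langle w,x_i\rangle|\le\frac{\alpha+50^{-2}}{\sqrt{1-50^{-2}}}\le\frac1{50}.
$$

Thus $\|b_i\|\le\sqrt2/50\le1/35$. By (4), $\|v_i-a_i\|\le\sqrt{2\epsilon}$, and so $\|v_i\|\ge0.99$.

*The penalty term.* Let $p_i=\lambda_iQ(\theta_i-u_i)$. By Assumption 1,

$$
\|P_{E_j^\perp}p_i\|\le2\tau\lambda_t\kappa_j\le\mu/3.
$$

By (E2), the full data sum in (6) has norm at most $T(2+M)\le T^2$. Hence $\|p_i\|\le\nu_i+T^2$. Since $\|PP_{E_j}\|\le T^{-3}$,

$$
\|Pp_i\|\le\mu/3+T^{-3}(\nu_i+T^2). \tag{8}
$$

Applying $P$ to (6) also gives $0.99\nu_i\le\|Pp_i\|+T^2$. Together with (8), this implies $\nu_i\le\mu+3T^2$. Substituting back into (8) yields $\|Pp_i\|\le\mu/2$.

*The projected equation.* The projection $P$ annihilates $\theta_\star$ and every query that is not $j$-light. With $W_i$ and $B_i$ as in Lemma A.2, applying $P$ to (6) therefore gives

$$
(W_i+\nu_iI)v_i+W_iB_i(\theta_i-\theta_\star)=\mu v_i-Pp_i+\sum_{l<i}\xi_la_l.
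$$

By (E2), the noise sum has norm at most $M\sqrt{15M\mu}\le\mu/2$. The right-hand side thus has norm at most $2\mu$.

Take the inner product with $W_i^{-1}v_i$, drop the nonnegative term containing $\nu_i$, and use $\|\theta_i-\theta_\star\|\le2$. This gives

$$
\|v_i\|^2\le2\mu\|W_i^{-1}v_i\|+2\|B_i^\top v_i\|.
$$

We have $\mu\|W_i^{-1}\|\le1$ and $\|B_i\|\le n/\mu\le15M$. Replacing $v_i$ by $a_i$ on the right therefore costs at most $(2+30M)\sqrt{2\epsilon}=o(1)$. Consequently,

$$
0.9\le2\mu\|W_i^{-1}a_i\|+2\|B_i^\top a_i\|.
$$

*Summation.* Sum over $i\le n$ and apply Lemma A.2 with $\beta=1/35$:

$$
0.9n\le\sqrt{8nM\mu}+0.14n.
$$

It follows that $n\le8M\mu/0.76^2<14M\mu$, a contradiction. ∎

### B.4 Proof of Lemma 4.2

Suppose that $x_t=\theta_\star$. Let $m\le\tau^7$ be the number of earlier queries at the optimum, and let $Z\le-2\tau^3$ be their noise sum. These queries contribute $\omega\theta_\star$ to (6), where

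$$
\omega=m\langle\theta_\star,\theta_t-\theta_\star\rangle-Z\ge-m\epsilon+2\tau^3\ge\tau^3.
$$

Set $\nu=\nu_t+\omega$ and $\Lambda_j=\lambda_t\kappa_j+\nu$ for $0\le j\le S$.

*Choice of index.* Since $\Lambda_j\ge\tau^3\ge M^4$, Lemma 4.1 and the trivial bound $n_{j,t}\le T$ give

$$
n_{j,t}\le90M\tau\min\{\Lambda_j,T\}\qquad(j<S).
$$

The $S+1$ numbers $\min\{\Lambda_j,T\}$ are non-increasing and lie in $[1,\tau^S]$. Some $j<S$ therefore satisfies $\min\{\Lambda_j,T\}\le\tau\Lambda_{j+1}$. Fix this $j$, and abbreviate

$$
\Lambda=\Lambda_{j+1},\qquad \kappa=\kappa_{j+1},\qquad E=E_{j+1},\qquad n=n_{j,t}\le90M\tau^2\Lambda.
$$

*Reduction modulo $F_j$.* By (4), $\|\theta_t-\theta_\star\|\le\sqrt{2\epsilon}$. Replacing $\omega\theta_\star$ by $\omega\theta_t$ in (6) introduces an error of norm at most $\omega\sqrt{2\epsilon}$. The $j$-light rounds contribute a vector of norm at most $n\sqrt{2\epsilon}+M\sqrt n$. All remaining data terms lie in $F_j$.

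Using $\omega\le\Lambda$, $\Lambda\ge\tau^3$ and (2), we obtain

$$
(\omega+n)\sqrt{2\epsilon}+M\sqrt n
\le\big(130M+10M^{3/2}\big)\tau^{-1/2}\Lambda\le\eta\Lambda.
$$

Divide (6) by $\lambda_t$ and put $\zeta=\nu/\lambda_t>0$. Then

$$
(Q+\zeta I)\theta_t-Qu_t=b+e,\qquad b\in F_j,\qquad\|e\|\le\eta(\kappa+\zeta). \tag{9}
$$

*Case $\zeta>\kappa/\eta$.* The vector $Q(\theta_t-u_t)$ is within distance $2\kappa$ of $E$. By (9),

$$
\operatorname{dist}(\theta_t,F_j+E)\le\frac{\eta(\kappa+\zeta)+2\kappa}{\zeta}\le4\eta.
$$

*Case $\zeta\le\kappa/\eta$.* Here $\kappa>0$. Round $\zeta$ up to the nearest multiple $\zeta'=i\eta\kappa$, so that $1\le i\le\eta^{-2}=25M^2$. The equality in (9) remains valid with $\zeta'$ in place of $\zeta$ and with error

$$
e'=e+(\zeta'-\zeta)\theta_t,\qquad\|e'\|\le2\eta(\kappa+\zeta').
$$

The point $\theta_t-(Q+\zeta'I)^{-1}P_Ee'$ belongs to $L_{j,\zeta'}(u_t)$. It is within distance $2\eta$ of $\theta_t$, because $Q\succeq\kappa I$ on $E$.

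In either case, $\theta_\star$ is within distance $4\eta+\sqrt{2\epsilon}\le1/M$ of a member of $\mathcal A(u_t)$. This contradicts (E1). ∎

### B.5 Proof of Theorem 4.3

*Probability of (E1).* Each family $\mathcal A(u)$ has at most $26SM^2$ members. The subspace $F_j+E_{j+1}$ has codimension at least $M-2A^S\ge r$. Since $Q+\zeta I$ is invertible, $L_{j,\zeta}(u)$ has codimension at least

$$
\dim E_{j+1}-\dim F_j\ge A^{j+1}/2\ge r.
$$

These subspaces depend only on $Q$ and the initializations, so they are independent of $\theta_\star$. By Lemma 3.1, (E1) fails with probability at most

$$
T\cdot26SM^2\cdot\frac{2T}{T^3}=o(1),
$$

where we used $S\le M\le T^{1/48}$.

*Probability of (E2).* Fix $j<S$ and $1\le n\le T$. Sum $\xi_sx_s$ over the first $n$ rounds that are $j$-light, stopping at $T$ if there are fewer. Each coordinate is a Gaussian martingale transform whose predictable coefficients have squared sum at most $n$. It exceeds $\sqrt{Mn}$ in absolute value with probability at most $2e^{-M/2}$. A union bound shows that (E2) fails with probability at most

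$$
2STMe^{-M/2}+2Te^{-M^2/2}=o(1).
$$

*Noise at the optimum.* The noises in successive queries at $\theta_\star$ form an independent standard Gaussian sequence, once we append independent variables after the last such query. Let $m_\star$ be the first index at which its partial sum is at most $-2\tau^3$. Since $\tau^3=o(\sqrt{\tau^7})$, Donsker's theorem gives $\mathbb P[m_\star\le\tau^7]=1-o(1)$.

On $\mathcal E\cap\{m_\star\le\tau^7\}$, Lemma 4.2 prevents an $(m_\star+1)$-th query at the optimum. Every other query has regret at least $\epsilon$, so

$$
R_T\ge\epsilon(T-\tau^7)\ge\tfrac12T^{1-5/S}. \qquad ∎
$$

### B.6 Proof of Corollary 4.4

Take $S=\lceil10/c\rceil$. Under the uniform distribution of $\theta_\star$, the assumed upper bound holds with probability at least $1/2$. For large $T$, it therefore holds together with the lower bound of Theorem 4.3 with positive probability. Thus $C(M)\ge T^{c/2}/2$. Since $\log T=(1+o(1))M^{1/(4S+4)}$, the claim follows with $c'=1/(4S+5)$. ∎

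### B.7 Proof of Proposition 5.2

We work in the original space $\mathcal H_\Theta$. Put

$$
\phi_s=g(x_s,\cdot),\qquad
\Delta_t=k_\Theta(\cdot,\theta_t)-k_\Theta(\cdot,\theta_\star),\qquad
B^2=\gamma_T+2\log(1/\delta),
$$

and assume the event of Lemma A.1. Since $\psi(u_t)=0$, the penalty associated with $k_\Theta^+$ is

$$
d_\Theta(\theta,u_t)^2+\sqrt T\,\big(\textstyle\max_\Theta v-v(\theta)\big).
$$

Compare the training objective at $\theta_t$ and at $\theta_\star$, and add the inequality $\|\Delta_t\|_{\mathcal H_\Theta}^2\le D^2$. This gives

$$
\sqrt T\,\big(v(\theta_\star)-v(\theta_t)\big)+\|\Delta_t\|_{V_t}^2
\le2D^2+2B\|\Delta_t\|_{V_t}
\le2D^2+2B^2+\tfrac12\|\Delta_t\|_{V_t}^2.
$$

The regret in round $t$ equals $v(\theta_\star)-v(\theta_t)+\langle\Delta_t,\phi_t\rangle_{\mathcal H_\Theta}$. It is therefore at most

$$
\frac{2(D^2+B^2)}{\sqrt T}-\frac{\|\Delta_t\|_{V_t}^2}{2\sqrt T}+\|\Delta_t\|_{V_t}\|\phi_t\|_{V_t^{-1}}
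\le\frac{2(D^2+B^2)}{\sqrt T}+\frac{\sqrt T}2\|\phi_t\|^2_{V_t^{-1}}.
$$

Summing over $t$ and applying Lemma A.1 gives $R_T\le\sqrt T(2D^2+2B^2+\gamma_T)$, as claimed. ∎
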